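# HOW COMPLICATED MUST A POLYNOMIAL RULE OF THUMB BE TO SURVIVE ITS SIMULATIONS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smith (1991) fits a polynomial decision rule by maximizing average utility over $n$ simulated paths. With Gaussian shocks, the rule must respect the constraints at ever more extreme shocks as $n$ grows. This paper determines how fast the degree $d$ must grow in response. Let $L=\sigma\sqrt{2\log n}$, where $\sigma$ is the innovation standard deviation, and let the horizon grow slowly with $n$. In a class of bounded, concave, scalar problems with i.i.d. Gaussian shocks, the simulated optimum converges to the solution of a Bellman equation in which the response to the shock has bandwidth $\lim d/L$. In Smith's Brock–Mirman example there is a threshold at $d=(L/\pi)\log(L/\log L)+O(L)$, whatever the persistence of the shock. Above it, the simulated optimum converges to the true value. Below it, every polynomial rule that is feasible on the simulated paths drives capital toward zero, and the simulated welfare loss has exact order $Le^{-\pi d/L}$. All results are asymptotic in $n$.

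Keywords: rule of thumb, Monte Carlo simulation, feasibility, stochastic optimal growth, band-limited functions

## 1. INTRODUCTION

This paper asks what happens to a polynomial rule of thumb when it must be feasible on more and more simulated paths. Smith (1991) solves stochastic dynamic programs by restricting the decision rule to a parametric class and maximizing simulated utility within it. His footnote 5 observes that the rule must not violate the constraints, and sets the matter aside in his growth example because violations are very unlikely.

In that example, however, no polynomial rule is feasible at every value of the shock. Enough simulations will find the violations, and the optimizer must then give up welfare in ordinary states to repair them. Overfitting limits how large the degree can be for a given number of simulations. Feasibility limits how small it can be.

The first result concerns scalar concave problems with bounded returns, i.i.d. Gaussian shocks, and a choice that is strictly feasible in every state. Under the regularity conditions of Section 3, what matters is the ratio of the degree $d$ to $L=\sigma\sqrt{2\log n}$, the approximate size of the largest simulated innovation. If $d\to\infty$ subexponentially in $L$ and $d/L\to\tau$, the algorithm solves a different dynamic program. In that program the agent's response to the current shock may contain no frequency above $\tau$.

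The main result concerns Smith's growth example, in which output can be arbitrarily close to zero. There the critical degree is

$$d^*=\frac L\pi\log\frac{L}{\log L}\ \sim\ \frac{\sigma}{\pi\sqrt2}\,\sqrt{\log n}\,\log\log n. \tag{1}$$

For a suitable constant $C$, the simulated optimum converges to the true value if $d\ge d^*+CL$. If $d\le d^*-CL$, it diverges to $-\infty$, and the loss is determined up to a constant factor. For linear or quadratic rules the loss grows like $\sqrt{\log n}$. Formula (1) does not involve the capital share, the discount factor or the persistence of the shock.

It is known that unbounded shocks can make linear rules infeasible, and that sampled constraints can make a program of fixed dimension increasingly conservative.¹ Convergence theorems for sampled decision rules are available in robust optimization.² To my knowledge, neither literature identifies the degree that a given sample size requires, or the limit when the degree falls short. The proofs use classical tools of approximation theory.³

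Section 2 describes the algorithm. Section 3 treats bounded problems and Section 4 the growth model. Section 5 relates the results to Smith's calibration, and Section 6 concludes. All proofs are in the Appendix.

## 2. THE SOLUTION METHOD

### 2.1 The Problem

An agent with discount factor $\beta\in(0,1)$ solves

$$\max\ E\sum_{t=0}^\infty\beta^t r(x_t,x_{t+1},z_t)\quad\text{subject to}\quad x_{t+1}\in\Gamma(x_t,z_t), \tag{2}$$

given $x_0$. Both $x_t$ and $z_t$ are scalars. The shock obeys $z_{t+1}=\rho z_t+\varepsilon_{t+1}$, where $|\rho|<1$ and the $\varepsilon_t$ are i.i.d. $N(0,\sigma^2)$.

### 2.2 The Algorithm

Draw $n$ shock paths of length $T$, either independently or as $n/2$ independent antithetic pairs. Throughout,

$$T\to\infty,\qquad \log T=O(\sqrt{\log n}),\qquad L=\sigma\sqrt{2\log n}.$$

A rule $x_{t+1}=h(x_t,z_t)$ earns $g=\sum_{t=0}^T\beta^t r(x_t,x_{t+1},z_t)$ on each path.

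**Definition 1** A rule is *admissible* if it satisfies the constraint in (2) at dates $0,\dots,T$ on all $n$ paths. The *simulated optimum* $v_{n,d}$ is the supremum of the sample average of $g$ over admissible real polynomials $h$ of total degree at most $d$.

The degree $d=d(n)$ is deterministic. All limits are taken as $n\to\infty$.

## 3. ASYMPTOTIC RESULTS FOR BOUNDED PROBLEMS

The following assumptions apply in this section only.

**Assumption 1** $\rho=0$, and $z_0$ is drawn like the other shocks. The endogenous state lies in $[0,1]$.

**Assumption 2** $\Gamma(x,z)=[\gamma_-(x,z),\gamma_+(x,z)]\subset[0,1]$. The endpoints are continuous and, for each $x$, have limits as $z\to\pm\infty$. For each $z$, the graph of $\Gamma(\cdot,z)$ is convex. Some interval $[b-\eta,b+\eta]$ with $\eta>0$ is contained in every $\Gamma(x,z)$.

**Assumption 3** $r$ is bounded and continuous on $\mathbb R^3$. For each $z$, it is concave on the graph of $\Gamma(\cdot,z)$.

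An example is a savings problem with a borrowing limit, a cap on assets, concave utility that is continuous on $[0,\infty)$, and income that is a continuous increasing function of $z$, bounded above and away from zero.

**Definition 2** For $0\le\tau<\infty$, $\mathcal B_\tau$ is the set of real functions on $\mathbb R$ that extend to entire functions with $|\varphi(w)|\le Ce^{\tau|\operatorname{Im}w|}$ for some $C$. $\mathcal B_\infty$ is the set of bounded continuous functions.

Thus $\mathcal B_\tau$ consists of the bounded functions with spectrum in $[-\tau,\tau]$, and $\mathcal B_0$ consists of the constants. Consider the Bellman equation

$$U_\tau(x)=\sup\Big\{E\big[r(x,\varphi(z),z)+\beta U_\tau(\varphi(z))\big]:\ \varphi\in\mathcal B_\tau,\ \varphi(z)\in\Gamma(x,z)\text{ for all }z\Big\}. \tag{3}$$

It has a unique continuous solution, and $U_\infty$ is the value of Problem (2).

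**Proposition 1** Let Assumptions 1–3 hold, with $d\to\infty$ and $d\le e^L$.

(a) If $d/L\to\tau\in[0,\infty]$, then $v_{n,d}\to U_\tau(x_0)$ in probability.

(b) Suppose the optimal choice at $(x_0,z)$ is unique for every $z$ and, as a function of $z$, lies in no $\mathcal B_\tau$ with $\tau<\infty$. Then $v_{n,d}$ converges in probability to the true value if and only if $d/\sqrt{\log n}\to\infty$.

Proof: See the Appendix.

Part (b) applies, for instance, when the optimal choice is unique and a borrowing limit binds for an interval of shocks but not for all shocks. By part (a), if $d$ grows more slowly than $\sqrt{\log n}$, the algorithm does no better in the limit than an agent who chooses before seeing the shock.

## 4. THE GROWTH MODEL

Smith's example is the Brock and Mirman (1972) model

$$y_t=Ax_t^\alpha e^{z_t},\qquad r=\log(y_t-x_{t+1}),\qquad 0<x_{t+1}<y_t, \tag{4}$$

with $A>0$, $\alpha\in(0,1)$, $x_0>0$ and $z_0=0$. Any $|\rho|<1$ is allowed. The optimal rule saves the fraction $\alpha\beta$ of output (Sargent (1987)). Let $V^*$ be its value and $x_t^*$ its capital path. Define

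$$D=L\,e^{-\pi d/L}.$$

**Proposition 2** In model (4) there is a constant $C_0$, depending only on the model, with the following property. If $D\ge C_0\log L$, then with probability tending to one:

(a) Every admissible polynomial rule of degree at most $d$ gives $|x_3|\le e^{-D/C_0}$ on every path, simulated or not, with $|z_1|,|z_2|\le\log L$.

(b) $D/C_0\le V^*-v_{n,d}\le C_0D$.

Proof: See the Appendix.

**Proposition 3** In model (4) there is a constant $c_0>0$ with the following property. If $D\le c_0\log L$, then:

(a) $v_{n,d}\to V^*$ in probability.

(b) Suppose also that $d\le n^{1/3}$. Take an admissible polynomial rule of degree at most $d$ whose simulated utility is within $o_p(1)$ of $v_{n,d}$, and run it on a new, independent path. Then $x_t/x_t^*\to1$ in probability for each fixed $t$.

Proof: See the Appendix.

Since $D=\log L$ exactly when $d=d^*$, the two propositions locate the threshold (1) to within $O(L)$. If $d/d^*\to s\in[0,1)$, the loss is $(\log n)^{(1-s)/2+o(1)}$. Proposition 2(a) makes no use of preferences or of optimization. It applies to any polynomial rule that is feasible on the simulated paths, however it was computed.⁴

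The threshold comes from two requirements. First, investment must lie below a multiple of $e^z$ for shocks down to about $-L$. Second, investment cannot grow exponentially over a long range of positive shocks. If it did, the same polynomial would have to be feasible next period at enormous capital stocks, and a polynomial that stays below $x^\alpha$ over so long a range is nearly zero at ordinary ones. Investment must therefore decay exponentially on the left and level off on the right. Doing this without reducing investment near $z=0$ by more than a factor $e^{-O(D)}$ takes about $(L/\pi)\int_D^L dt/t$ degrees.

Persistence might seem to raise the threshold, since $z_t$ ranges more widely than $\varepsilon_t$. But a shock much larger than $L$ can only follow a shock that was already large. The rules constructed in the Appendix record that event by making capital very small. Their terms in $z$ are multiplied by a high power of capital, and so are switched off when the larger shock arrives.

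## 5. A NUMERICAL EXAMPLE

Smith sets $\rho=0.95$, $\sigma=0.04$, $T=800$ and $n=200$. His fitted linear rule is

$$x_{t+1}=0.01607+0.3237\,x_t+0.02227\,z_t.$$

Under this rule, stationary capital is normal with mean $0.02376$ and standard deviation $0.00414$. It is negative with probability about $5\times10^{-9}$. The expected number of negative capital stocks is therefore about $10^{-3}$ in his experiment, and about four with a million paths.

Feasibility thus begins to bind at attainable sample sizes. The asymptotic regime of Section 4 needs $L$ to be large, however, and at this calibration it lies far beyond any attainable $n$. The results cast no doubt on Smith's tables. They show that the fitted linear and quadratic rules are not estimates of an optimum that further simulation would locate more precisely. His consistency theorem is not contradicted, since it assumes that simulated utility is defined and dominated on a fixed set of coefficients.

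## 6. CONCLUSION

In the Gaussian problems studied here, the degree of a polynomial rule and the number of simulations cannot be chosen separately. In the bounded problems, the ratio $d/L$ fixes the bandwidth of the agent's response. In the growth model, it must exceed $\pi^{-1}\log(L/\log L)$, up to an additive constant, or capital collapses.

These results concern polynomials that directly specify next period's state. They give a reason to build the constraint into the functional form, for example through a logistic savings rate, even when violations appear negligible. Smith recommends this for problems with occasionally binding constraints.

The counterpart of (3) under persistent shocks remains open. So does the behavior of the growth model inside the window $|d-d^*|=O(L)$.

## FOOTNOTES

1. See Chen, Sim, Sun and Zhang (2008) on linear rules. Imposing constraints on sampled scenarios is the approach of Calafiore and Campi (2006). The closest asymptotic result is Theorem 3 of Blanchet, Jorritsma and Zwart (2024), which gives the rate at which the value of a static linear scenario program of fixed dimension shrinks under light tails. Liu (2020) and Chen and Luedtke (2022) bound the probability that a sampled solution is infeasible.

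2. Vayanos, Kuhn and Rustem (2012) prove convergence as both the basis and the sample grow. Maggioni, Dabbene and Pflug (2025) study sampled multistage problems with compact uncertainty sets.

3. The passage from rescaled polynomials to functions of exponential type is due to Bernstein; see Ganzburg (2008). The periodization in the proof of Proposition 1 is Levitan's device. The harmonic measure estimate in Proposition 2 is a finite-interval form of the logarithmic integral argument; see Koosis (1988). Ivanov and Totik (1990) determine, up to a constant factor, the degree needed to decay under a given even envelope, which gives the order $L\log L$ for exponential decay. Lemma 2 is an explicit construction with the leading constant needed here. It combines the classical transform of $\exp(-\cosh)$ with the window of Dolph (1946).

4. Welfare is measured by simulated utility because a polynomial rule in model (4) is infeasible with positive probability, so its expected utility is not finite. Propositions 2(a) and 3(b) describe behavior outside the sample.

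## APPENDIX

Write $\ell=\log L$ and $L_j=L(1+j/\ell)$ for $j=-1,1,2$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $n$ is always large. Under either sampling scheme, at least $n/2$ paths are mutually independent, and a sample average has at most $2/n$ times the variance of one term.

Three classical inequalities are used. Suppose $p$ has degree at most $d$ and $|p|\le1$ on $[-a,a]$.

- Markov: $|p'|\le d^2/a$ on $[-a,a]$.
- Bernstein: $|p'(u)|\le d/\sqrt{a^2-u^2}$ for $|u|<a$.
- Bernstein–Walsh: $|p(w)|\le e^{dG_a(w)}$ for complex $w$.

Here $G_a(w)=|\operatorname{Im}\arcsin(w/a)|$ is the Green function of the complement of $[-a,a]$. For real $|w|\ge a$, $e^{G_a(w)}\le2|w|/a$.

**Lemma 1** Let $\delta=\exp(-L^{3/2})$.

(a) With probability tending to one, all simulated innovations lie in $[-L_1,L_1]$.

(b) Consider a vector of shocks of fixed dimension. Let $Q$ be a box, with sides between $1$ and $2L$, on which its density is at least $n^{-1}\exp(L^{7/4})$. With probability tending to one, every point of $Q$ is within $\delta$, in each coordinate, of a simulated point in $Q$. On that event, let $f$ be any polynomial of degree $e^{O(L)}$ with $|f|\le B$ at the simulated points in $Q$. Then $|f|\le2B$ on $Q$, and $f$ changes by at most $B\exp(-L^{4/3})$ between points of $Q$ within $\delta$ of each other.

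*Proof.* The probability that (a) fails is at most $2(T+1)n^{-2/\ell}$, which tends to zero.

For (b), divide $Q$ into $\exp(O(L^{3/2}))$ cells with sides in $[\delta/2,\delta]$. A given cell is empty with probability at most $\exp(-\exp(L^{7/4}-O(L^{3/2})))$, so a union bound applies. By Markov's inequality, $f$ changes by at most $\delta e^{O(L)}\max_Q|f|$ between points within $\delta$. Comparing a maximizer of $|f|$ with a simulated point gives $\max_Q|f|\le2B$, and the last claim follows. ∎

On $[-L_{-1},L_{-1}]$, the $N(0,\sigma^2)$ density is at least $cn^{-1}\exp(L^2/(2\sigma^2\ell))$. This is more than part (b) requires.

### Proof of Proposition 1:

*The Bellman equation.* The operator in (3) is a contraction and preserves concavity. Let $\tau<\infty$. By the Phragmén–Lindelöf principle, feasible $\varphi$ satisfy $|\varphi(w)|\le e^{\tau|\operatorname{Im}w|}$, so they form a normal family. The operator therefore attains its supremum and maps continuous functions to upper semicontinuous ones. A concave upper semicontinuous function on $[0,1]$ is continuous.

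For $\tau=\infty$, approximate a measurable maximizer by continuous functions and project them onto $\Gamma$. This shows that (3) is the usual Bellman equation. In both cases there is a unique continuous solution $U=U_\tau$, and it is concave. Extend $U$ and $\gamma_\pm$ to $x\notin[0,1]$ by their values at the nearest endpoint.

*Upper bound.* Fix an integer $m$ and $K\ge1$, and let $p_K=\Pr(|z|>K)$. Under any rule of degree at most $d$, $x_{t+1}$ is a polynomial in $(z_0,\dots,z_t)$ of degree at most $d^{t+1}$. For $t<m$, apply Lemma 1(b) to

$$Q_t=[-K,K]^t\times[-L_{-1},L_{-1}].$$

Uniformly over admissible rules, $|x_{t+1}|\le2$ on $Q_t$. On bounded parts of $Q_t$, the distances from $x_t$ to $[0,1]$ and from $x_{t+1}$ to $\Gamma(x_t,z_t)$ are $o(1)$.

The key inequality is

$$E_{z_t}\Big[1_{\{|z_t|\le K\}}\big(r(x_t,x_{t+1},z_t)+\beta U(x_{t+1})\big)\Big]\le U(x_t)+Cp_K+o(1), \tag{A1}$$

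uniformly over admissible rules and $(z_0,\dots,z_{t-1})\in[-K,K]^t$, with $C$ independent of $K$ and $m$. For $\tau=\infty$ it follows from continuity.

For $\tau<\infty$, suppose it fails along a sequence, and pass to a subsequence on which $x_t\to x$. Let $\varphi_n$ be $x_{t+1}$ as a function of $z_t$ alone. It has degree at most $d$ and is bounded by $2$ on $[-L_{-1},L_{-1}]$. Since $dG_{L_{-1}}(w)\to\tau|\operatorname{Im}w|$ locally uniformly, a further subsequence converges locally uniformly to some $\varphi\in\mathcal B_\tau$. This limit satisfies $\varphi(z)\in\Gamma(x,z)$ for every real $z$. The failure of (A1) then contradicts (3).

Let $I$ be the indicator that $(z_0,\dots,z_{m-1})\in[-K,K]^m$. Iterating (A1) gives

$$E\Big[I\sum_{t<m}\beta^tr(x_t,x_{t+1},z_t)\Big]\le U(x_0)+C\beta^m+Cmp_K+o(1).$$

Divide this cube into $n^{o(1)}$ cells of side at most $\delta$. By Lemma 1(b), the integrand oscillates by $o(1)$ on each cell, uniformly over admissible rules. The absolute differences between cell frequencies and cell probabilities sum to $O_p(n^{-1/2+o(1)})$. The same bound therefore holds for the sample average, up to $o_p(1)$.

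On simulated paths, the omitted part of $g$ is at most $C(1-I)+C\beta^m$. Letting $K\to\infty$ and then $m\to\infty$ gives $v_{n,d}\le U(x_0)+o_p(1)$.

*Lower bound.* Fix $\epsilon>0$. Choose $N$ so that the $N$th Bernstein polynomial of $U$ is uniformly within $\epsilon$ of $U$. For each $j=0,\dots,N$, let $\varphi_j$ be $\epsilon$-optimal in (3) at $x=j/N$. The next step finds a polynomial $p_j$ of degree at most $d-N$ such that $p_j(z)\in\Gamma(j/N,z)$ for $|z|\le L_1$ and

$$E\Big[1_{\{|z|\le L_1\}}\big(r(j/N,p_j(z),z)+\beta U(p_j(z))\big)\Big]\ge U(j/N)-2\epsilon. \tag{A2}$$

If $\tau=0$, take $p_j=\varphi_j$. Otherwise put

$$\psi(z)=(1-\zeta)\Big(\frac{\sin\nu z}{\nu z}\Big)^2\big(\varphi_j(\lambda z)-b\big).$$

Choose $\zeta>0$ small, then $\lambda<1$ close to one, and then $\nu>0$ small. As $\lambda\to1$, Assumption 2 gives $\gamma_\pm(j/N,\lambda z)-\gamma_\pm(j/N,z)\to0$ uniformly in $z$. Hence $b+\psi$ can be made to lie inside $\Gamma(j/N,z)$ with margin $\zeta\eta/2$ for all $z$. It can also be made as close as desired to $\varphi_j$ on any compact set.

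For finite $\tau$, require $\tau'=\lambda\tau+2\nu<\tau$. By the Paley–Wiener theorem, $\psi$ has spectrum in $[-\tau',\tau']$. For $\tau=\infty$, replace $\psi$ by a uniformly close real Schwartz function with spectrum in some bounded interval $[-\tau',\tau']$. In both cases $\psi(z)=O(z^{-2})$.

By Poisson summation,

$$\sum_{i\in\mathbb Z}\Big[\psi\big(L_1(\vartheta+2\pi i)\big)+\psi\big(L_1(\pi-\vartheta+2\pi i)\big)\Big]$$

is a trigonometric polynomial of degree at most $\tau'L_1\le d-N$. It is invariant under $\vartheta\mapsto\pi-\vartheta$, so it is a polynomial of that degree in $z=L_1\sin\vartheta$. For $|\vartheta|\le\pi/2$ it equals $\psi(L_1\vartheta)+O(L^{-2})$. Since $\psi$ is continuous and vanishes at infinity, this is $\psi(z)+o(1)$ uniformly on $|z|\le L_1$. Adding $b$ gives $p_j$.

Now set

$$h(x,z)=\sum_{j=0}^N\binom Njx^j(1-x)^{N-j}p_j(z).$$

By convexity of the graph of $\Gamma$, this rule is feasible whenever $|z|\le L_1$. By concavity and (A2), it comes within $3\epsilon+o(1)$ of the supremum in (3) at every $x$, if $b$ is chosen instead when $|z|>L_1$. By Lemma 1(a), with probability tending to one this modification is never used in the sample. Chebyshev's inequality gives $v_{n,d}\ge U(x_0)-3\epsilon/(1-\beta)-o_p(1)$. This proves (a).

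For (b), note that $U_\tau\le U_\infty$ and that the supremum in (3) is attained when $\tau<\infty$. Equality at $x_0$ would force the maximizer to agree almost everywhere with the unique optimal choice. Both are continuous, so they would agree everywhere, contrary to hypothesis. Now apply (a) along subsequences. ∎

### An identity for the growth model

Rescale capital so that $A=1$. This does not affect degrees. Let $\theta_t=x_{t+1}/y_t$ and

$$Y_t=\alpha^{t+1}\log x_0+\sum_{s\le t}\alpha^{t-s}z_s.$$

Then $\log y_t=Y_t+\sum_{s<t}\alpha^{t-s}\log\theta_s$. On any feasible path this gives the familiar decomposition

$$g=\sum_{t=0}^T\beta^tY_t+\sum_{t=0}^T\beta^tF_{T-t}(\theta_t),\qquad F_j(\theta)=\log(1-\theta)+\Big(\sum_{i=1}^j(\alpha\beta)^i\Big)\log\theta. \tag{A3}$$

Each $F_j$ is negative, and $F_\infty$ is uniquely maximized at $\alpha\beta$. Moreover $V^*=\sum_t\beta^t(EY_t+F_\infty(\alpha\beta))$. The sample average of the first sum in (A3) does not depend on the rule and converges in probability to $\sum_t\beta^tEY_t$.

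### Proof of Proposition 2(a) and the lower bound in 2(b):

The constants $c$ and $C$ below do not depend on $C_0$. The hypothesis gives $\ell\le D\le L$ and $d\le L\ell/\pi$.

Let $h$ be admissible. The stock $x_1\in(0,x_0^\alpha)$ is the same on all paths. Put $p(z)=h(x_1,z)$, so that $x_2=p(z_1)$ and $x_3=h(p(z_1),z_2)$.

Let $a=L_{-1}$. Apply Lemma 1(b) to $z_1$ on $[-a,a]$, and to $(z_1,z_2)$ on $[-L/3,L/3]^2$, where the density is at least $cn^{-5/9}$. In both cases take $B=Ce^L$. Feasibility at nearby simulated points gives

$$-e^{-L}\le p(z)\le Ce^z\qquad(|z|\le a), \tag{A4}$$

$$|h(p(z_1),z_2)|\le2|p(z_1)|^\alpha e^{z_2}+e^{-L}\qquad(|z_1|,|z_2|\le L/3). \tag{A5}$$

Let $S=\max_{|z|\le L/3}p(z)$, and fix $|z_1|,|z_2|\le\ell$. Let $c_1\in(0,1/4)$ be an absolute constant, to be chosen in Case 2, and put $c_2=c_1/(2\pi)$.

*Case 1: $S\ge e^{c_2D}$.* Let $x_-=Ce^{-L/3}$, with the constant $C\ge1$ of (A4). On $[-L/3,L/3]$, $p$ takes every value in $[x_-,S]$. By (A5), $q(x)=h(x,z_2)$ satisfies $|q(x)|\le3Lx^\alpha$ on $[x_-,S]$. Markov's inequality gives $|q'|\le12d^2LS^{\alpha-1}$ there.

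By (A4), $x_2\le CL$. If $x_2\ge x_-$, integrate the bound on $q'$ from $x_-$ to $x_2$. Otherwise $|x_2|\le x_-$, and (A5) applies directly. Either way,

$$|x_3|\le CL^5\big(e^{-\alpha L/3}+e^{-(1-\alpha)c_2D}\big).$$

*Case 2: $S<e^{c_2D}$.* For $t\in[-a,a]$,

$$\log|p(t)|\le c_2D+C+t-t\,1_{[0,L/3]}(t). \tag{A6}$$

Let $\omega_w$ be harmonic measure for the complement of $[-a,a]$ in the Riemann sphere. The function $\log|p|-dG_a$ is subharmonic and bounded above there. The maximum principle (see Ransford (1995)) gives

$$\log|p(w)|\le dG_a(w)+\int\log|p|\,d\omega_w. \tag{A7}$$

Take $w=u+iv$ with $v\ne0$ and $|w|\le R_0=c_1D$. Three estimates are needed.

First, differentiating the arcsine along a vertical segment gives

$$dG_a(w)\le\frac{d|v|}{\sqrt{a^2-R_0^2}}\le|v|\Big(\frac1\pi\log\frac LD+C_1\Big).$$

Here $C_1$ is absolute, because $d/L=\pi^{-1}\log(L/D)$ and both $(d/L)/\ell$ and $(d/L)(D/L)^2$ are bounded.

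Second, the bounded harmonic extension of $t$ is explicit:

$$\int t\,d\omega_w=\operatorname{Re}\big(w-\sqrt{w^2-a^2}\big)\le u+\frac{|v|R_0}{\sqrt{a^2-R_0^2}}\le u+|v|.$$

Third, on $[-a,a]$ the measure $\omega_w$ dominates harmonic measure for the half-plane containing $w$. Hence

$$\int_0^{L/3}t\,d\omega_w\ge\frac{|v|}\pi\int_0^{L/3}\frac{t\,dt}{(t+R_0)^2}\ge\frac{|v|}\pi\Big(\log\frac L{3c_1D}-1\Big).$$

Insert (A6) and these estimates in (A7). The terms in $\log(L/D)$ cancel. For a small enough absolute $c_1$,

$$\log|p(w)|\le c_2D+C+u-|v|.$$

If $C_0$ is large, then $\ell\le R_0/2$. Average the last inequality over the circle of radius $R_0/2$ about $z_1$, on which $|v|$ has mean $R_0/\pi=2c_2D$. Subharmonicity gives $|x_2|\le CLe^{-c_2D}$. By (A5), $|x_3|\le CL^2e^{-\alpha c_2D}+e^{-L}$.

In both cases $|x_3|\le e^{-cD}$ once $C_0$ is large. This proves (a).

On a feasible path, $\sum_{t\le2}\log\theta_t\le\log x_3-Y_2$. The second sum in (A3) is therefore at most $\alpha\beta^3(\log x_3-Y_2)$, and it is always negative. With probability tending to one, more than half the paths have $|z_1|,|z_2|\le\ell$, and on these $|Y_2|\le C\ell$. Hence $V^*-v_{n,d}\ge cD$. ∎

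The remaining claims require the construction of admissible rules. Lemma 2 supplies the dependence on the shock, and Lemma 3 handles persistence.

**Lemma 2** Let $a$ be large and $\sqrt{\log a}\le R\le a/4$. There is a polynomial $\kappa$ of degree at most $(a/\pi)\log(a/R)+Ca$, with $C$ absolute, such that $\kappa(0)=1$ and

$$0\le\kappa(u)\le e^R\min(1,e^u)\quad(|u|\le a),\qquad\kappa(u)\le e^{-3R}\min(1,e^u)\quad(R\le|u|\le a).$$

*Proof.* Put

$$\nu=\frac1{1+\log(a/R)},\qquad\lambda=\frac{4\pi-8\nu}a,\qquad W(\xi)=\exp\Big(-\frac R4\cosh\lambda\xi\Big).$$

On the lines $\operatorname{Im}\xi=\pm a/8$, we have $|W(\xi)|=\exp(-\tfrac R4\sin\nu\,\cosh(\lambda\operatorname{Re}\xi))$. Shift the contour to these lines and use $\cosh t\ge t^2/2$. The Fourier transform of $W$ then satisfies

$$|\widehat W(y)|\le\frac{Ce^{-a|y|/8}}{\lambda\sqrt{R\nu}}.$$

By Poisson summation, for $|\vartheta|\le\pi/2$,

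$$\Big|\sum_{j\in\mathbb Z}W(j)e^{2ij\vartheta}\Big|\le\frac{Ce^{-a|\vartheta|/4}}{\lambda\sqrt{R\nu}}. \tag{A8}$$

Let $J=\lceil\lambda^{-1}\log(8a/R)\rceil$, so that $\tfrac R4\cosh\lambda J\ge a$. By convexity of $\cosh$, the terms with $|j|>J$ sum to at most $Ce^{-a}$. Thus (A8) also holds for the sum over $|j|\le J$. The terms with $|j|\le1/(\lambda\sqrt R)$ show that $\sum_{|j|\le J}W(j)\ge ce^{-R/4}/(\lambda\sqrt R)$.

Define a polynomial $p$ of degree $2J$ by

$$p(a\sin\vartheta)=\frac{\sum_{|j|\le J}W(j)\cos2j\vartheta}{\sum_{|j|\le J}W(j)}.$$

Then $p(0)=1$. Since $|\sin\vartheta|\le|\vartheta|$, we have $p(u)^2\le C\nu^{-1}e^{R/2-|u|/2}$ on $[-a,a]$. The degree of $p^2$ is

$$4J\le\frac a{\pi-2\nu}\log\frac{8a}R+4\le\frac a\pi\log\frac aR+Ca.$$

Let $\Pi$ be a Taylor polynomial of $e^{u/2}$, of degree $O(a)$, with relative error at most $1/2$ on $[-a,a]$. Since $\nu^{-1}\le1+R^2$, we have $0\le\Pi p^2\le e^R\min(1,e^u)$ there.

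Finally, let $\mathcal T$ be the Chebyshev polynomial of degree $\lceil2a\rceil$, and put

$$\Omega(u)=\mathcal T\Big(\frac{a^2+R^2-2u^2}{a^2-R^2}\Big)^2\Big/\ \mathcal T\Big(\frac{a^2+R^2}{a^2-R^2}\Big)^2.$$

The denominator is at least $\frac14e^{8R}$. Hence $\Omega(0)=1$, $0\le\Omega\le1$ on $[-a,a]$, and $\Omega\le e^{-4R}$ for $R\le|u|\le a$. Take $\kappa=\Pi p^2\Omega$. ∎

For the next lemma, define

$$k=\lceil L^{0.4}\rceil,\qquad\bar z=\frac{2L}{1-|\rho|},\qquad\mu=\exp\Big(-\frac{\bar z+3L}{1-\alpha}\Big),$$

$$\chi(u)=\big(1-(1-u)^k\big)^k,\qquad\Lambda(z)=(1-z^2/\bar z^2)^{k^2}.$$

The product $\chi(u)\Lambda(z)$ has degree $O(L^{0.8})$. It tends to one uniformly for $L^{-0.1}\le u\le1$ and $|z|\le\ell$.

**Lemma 3** Fix $\bar\theta\in(0,1)$ and let $e^{-L}\le M\le L$. Let $h_0(x)$ be a polynomial with $\mu\le h_0\le2\mu$ on $[0,M]$. Let $f(x,z)$ be a polynomial, of degree at most $L\ell$ in $z$, with

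$$0\le f(x,z)\le\min(\bar\theta x^\alpha e^z,\,M/2)\quad\text{on }[0,M]\times[-L_2,L_2].$$

Consider the rule

$$h(x,z)=h_0(x)+\chi(x/M)\,\Lambda(z)\,f(x,z) \tag{A9}$$

on a path whose innovations lie in $[-L_1,L_1]$. Suppose that $\mu/2\le x_t\le M$ and $|z_t|\le L_2$ at some date. Then, from that date on,

$$\mu/2\le x_t\le M,\qquad e^{-CL}\le\theta_t\le(1+\bar\theta)/2.$$

*Proof.* At all dates $|z_t|\le\bar z$. The induction hypothesis is that $\mu/2\le x_t\le M$, and that $x_t\le M\exp(-L^{0.7})$ if $|z_t|>L_2$. Note that $\mu\le Me^{-2L}$.

Suppose first that $|z_t|\le L_2$. Then $\mu\le x_{t+1}\le2\mu+\Lambda(z_t)M/2\le M$. If $|z_{t+1}|>L_2$, then $|z_t|>L_2-L_1=L/\ell$. In that case $\Lambda(z_t)\le\exp(-ck^2/\ell^2)\le\exp(-L^{0.7})$, and so $x_{t+1}\le M\exp(-L^{0.7})$.

Suppose instead that $|z_t|>L_2$. The Bernstein–Walsh inequality gives $|f(x_t,z_t)|\le e^{CL\ell}$, while

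$$\chi(x_t/M)\le(kx_t/M)^k\le\exp(-L^{1.1}/2).$$

The second term in (A9) is therefore at most $\mu/2$ in absolute value, and $\mu/2\le x_{t+1}\le3\mu$. This completes the induction.

In both cases $x_{t+1}\le\bar\theta y_t+3\mu$. The bounds on $\theta_t$ follow from $(\mu/2)^\alpha e^{-\bar z}\le y_t\le M^\alpha e^{\bar z}$ and the definition of $\mu$. ∎

### Common steps in the two constructions

Both constructions use Lemma 2 with $a=L_2+3R$ and $c\ell\le R\le L/4$. Since $(a-L)\log(a/R)=O(L)$, the degree of $\kappa$ is at most $(L/\pi)\log(L/R)+CL$. All other factors and terms below have degree $O(L)$. There is therefore an absolute constant $C_2\ge1$ such that

$$R\ge C_2D\quad\text{implies}\quad\deg h\le d. \tag{A10}$$

Bernstein's inequality gives

$$|\kappa'(u)|\le C\ell\max_{[-a,a]}\kappa\qquad(|u|\le a/2). \tag{A11}$$

Let $\gamma=(1-\alpha)/1000$. Call date $t$ on a path *ordinary* if $|z_s|\le\gamma\ell$ for all $s\le t$. Date $t$ fails to be ordinary with probability at most $2(t+1)e^{-c\ell^2}$. On the event of Lemma 1(a), Lemma 3 gives $F_{T-t}(\theta_t)\ge-CL$. Since $Le^{-c\ell^2}\to0$, dates that are not ordinary contribute $o_p(1)$ to the sample average of the second sum in (A3).

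### Proof of the upper bound in Proposition 2(b):

Put $R=C_2D\ge\ell$. If $R>(1-\alpha)L/4$, use the constant rule $h=\mu$. On the event of Lemma 1(a), it has $e^{-CL}\le\theta_t\le1/2$, so its loss is at most $CL\le CD$.

Otherwise, let $u^*$ maximize $\kappa$ on $[-a,a]$. Then $|u^*|\le R$ and $\kappa(u^*)\ge1$. Define

$$P(z)=\frac1{2\ell\,\kappa(u^*)}\int_{-\ell}^{\ell}\kappa(z+u^*+s)\,ds.$$

For $|z|\le L_2$, Lemma 2 gives $0\le P(z)\le\min(1,e^{z+3R})$. For $|z|\le\ell/2$, (A11) gives $P(z)\ge c/\ell^2$.

Let $M=e^{-4R/(1-\alpha)}$, which lies in $[e^{-L},L^{-4}]$. In (A9), take

$$f=\frac M2\big(1-(1-x/M)^k\big)\Big(1-\frac x{x_0}\Big)P(z),\qquad h_0=\mu+\frac M2\Big(\frac x{x_0}\Big)^{\lceil L\rceil}.$$

Since $1-(1-u)^k\le ku^\alpha$ on $[0,1]$, we have $f\le\frac12ke^{-R}x^\alpha e^z$ on the rectangle in Lemma 3. The hypotheses of that lemma thus hold with $\bar\theta=1/2$. The first choice is $x_1=\mu+M/2$, which is feasible, and Lemma 3 applies from date 1. On the event of Lemma 1(a) the rule is admissible, and by (A10) it has degree at most $d$.

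By induction, $x_{t+1}\ge cM/\ell^2\ge ML^{-0.1}$ at ordinary dates. At these dates $\theta_t\ge e^{-CR}$, so $F_{T-t}(\theta_t)\ge-CR$. By (A3), the loss is at most $CR=CC_2D$ with probability tending to one. ∎

### Proof of Proposition 3:

Put $R=\gamma\ell$ and $c_0=\gamma/C_2$, so that (A10) applies. Let

$$I=\int_{-R}^R\kappa(u)e^{-u}\,du,\qquad I'=I+4Re^{-3R}.$$

Since $\kappa(0)=1$, (A11) gives $I\ge ce^{-R}/\ell$. Hence $I/I'\to1$. Define

$$P(z)=\frac1{I'}\int_{-2R}^{2R}e^s\kappa(z-s)\,ds=\frac{e^z}{I'}\int_{z-2R}^{z+2R}\kappa(u)e^{-u}\,du.$$

The first expression shows that $P$ is a polynomial, with $0\le P\le e^{5R}$ for $|z|\le L_2$. The second shows that $P(z)\le e^z$ for $|z|\le L_2$, and that $P(z)\ge(I/I')e^z$ for $|z|\le R$.

Let $M=L^{0.01}$, so that $M^{1-\alpha}=e^{10R}$. Let $q$ be the $k$th Bernstein polynomial of $x^\alpha$ on $[0,M]$. That is, $q(x)=E(M\xi/k)^\alpha$, where $\xi$ is binomial with parameters $k$ and $x/M$. Jensen's inequality gives $0\le q(x)\le x^\alpha$. Chebyshev's inequality gives $q(x)/x^\alpha\to1$ uniformly on $[1/M,M]$, where $kx/M\ge L^{0.38}$.

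In (A9), take $h_0=\mu$ and $f=\alpha\beta\,q(x)P(z)$. Since $M^\alpha e^{5R}\le M/2$, Lemma 3 applies from date 0 with $\bar\theta=\alpha\beta$. The rule is admissible on the event of Lemma 1(a).

If date $t$ is ordinary and $x_t\ge1/M$, then $\theta_t=\alpha\beta+o(1)$ uniformly, and

$$x_{t+1}\ge\tfrac12\alpha\beta M^{-\alpha}e^{-R}\ge1/M.$$

By induction, $\theta_t=\alpha\beta+o(1)$ at all ordinary dates. By (A3), $v_{n,d}\ge V^*-o_p(1)$. Conversely, replacing each $F_{T-t}(\theta_t)$ in (A3) by $\sup F_{T-t}$ bounds the simulated utility of every admissible rule by $V^*+o_p(1)$. This proves (a).

For (b), the gaps $\sup F_{T-t}-F_{T-t}(\theta_t)$ are nonnegative, and their discounted sample average is $o_p(1)$. For fixed $t$ and $\epsilon>0$, the gap is bounded away from zero when $|\theta_t-\alpha\beta|>\epsilon$. Moreover,

$$\log(x_t/x_t^*)=\sum_{s<t}\alpha^{t-1-s}\log\big(\theta_s/(\alpha\beta)\big).$$

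The fraction of simulated paths with $|x_t/x_t^*-1|>\epsilon$ therefore tends to zero in probability.

It remains to pass to a new path. Given the shocks, $x_t$ is a polynomial of degree at most $(d+1)^t$ in the $O(d^2)$ coefficients of the rule. Goldberg and Jerrum (1995, Theorem 2.2) show that a class of sets defined by a Boolean formula in $s$ polynomial inequalities of degree at most $\Delta$, with $m$ real parameters, has Vapnik–Chervonenkis dimension at most $2m\log_2(8e\Delta s)$. Treat $x_t^*$ as an additional coordinate of the observation. The events $\{|x_t/x_t^*-1|>\epsilon\}$ then form a class of dimension $O(d^2\log d)=o(n)$. Their frequencies among $n/2$ independent paths differ from their probabilities by $o_p(1)$, uniformly over rules. This proves (b). ∎

## REFERENCES

Blanchet, Jose, Joost Jorritsma and Bert Zwart, 2024, Optimization under rare events: scaling laws for linear chance-constrained programs, arXiv:2407.11825.

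Brock, William A. and Leonard J. Mirman, 1972, Optimal economic growth and uncertainty: the discounted case, Journal of Economic Theory 4, 479–513.

Calafiore, Giuseppe C. and Marco C. Campi, 2006, The scenario approach to robust control design, IEEE Transactions on Automatic Control 51, 742–753.

Chen, Rui and James Luedtke, 2022, On sample average approximation for two-stage stochastic programs without relatively complete recourse, Mathematical Programming 196; arXiv:1912.13078.

Chen, Xin, Melvyn Sim, Peng Sun and Jiawei Zhang, 2008, A linear decision-based approximation approach to stochastic programming, Operations Research 56, 344–357.

Dolph, Charles L., 1946, A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level, Proceedings of the IRE 34, 335–348.

Ganzburg, Michael I., 2008, Limit theorems of polynomial approximation with exponential weights, Memoirs of the American Mathematical Society 192.

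Goldberg, Paul W. and Mark R. Jerrum, 1995, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, Machine Learning 18, 131–148.

Ivanov, Kamen G. and Vilmos Totik, 1990, Fast decreasing polynomials, Constructive Approximation 6, 1–20.

Koosis, Paul, 1988, The logarithmic integral I (Cambridge University Press, Cambridge).

Liu, Rui Peng, 2020, On feasibility of sample average approximation solutions, SIAM Journal on Optimization 30; arXiv:1904.00137.

Maggioni, Francesca, Fabrizio Dabbene and Georg Ch. Pflug, 2025, Sampling methods for multi-stage robust optimization problems, Annals of Operations Research, doi:10.1007/s10479-025-06545-4.

Ransford, Thomas, 1995, Potential theory in the complex plane (Cambridge University Press, Cambridge).

Sargent, Thomas J., 1987, Dynamic macroeconomic theory (Harvard University Press, Cambridge, MA).

Smith, Anthony A., Jr., 1991, Solving stochastic dynamic programming problems using rules of thumb, Queen's Economics Department Working Paper No. 816.

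Vayanos, Phebe, Daniel Kuhn and Berç Rustem, 2012, A constraint sampling approach for multi-stage robust optimization, Automatica 48, 459–471.
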